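# Loss of the synchronous cluster caused by frustration in an asymmetric coupled oscillator system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of oscillator associative memory assume that a finite fraction of the oscillators rotates at one common frequency. We prove that this assumption is false for the memory with strong asymmetric dilution, and for the corresponding glass oscillator, when the natural frequencies have Lorentzian tails. At every positive loading and every phase lag, the distribution of resultant frequencies contains no δ-function. The dynamics is noiseless, and no steady state is assumed. At small loading the pattern is nevertheless retrieved for all time, and the δ-function gives way to a peak at least as singular as a power law. The main tool is an area identity which prevents the local fields from freezing.

---

Mutual entrainment is the best known property of populations of phase oscillators. When the coupling is uniform and strong enough, a finite fraction of the population rotates at exactly one frequency, so the distribution of resultant frequencies contains a δ-function [1]. The couplings in models of neural systems are frustrated, and it is a basic question whether this cluster survives frustration.

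The theories of oscillator memories with extensively many patterns take its survival as their starting point [2–4]. Aonishi and Okada [4] compared symmetric and asymmetric dilution by the self-consistent signal to noise analysis and obtained a δ-function of positive weight in both cases. They pointed out that the steady states of asymmetric systems are only assumed, and that no rigorous theory was available. For random couplings of zero mean, Daido [5] reported frequency entrainment without phase locking. That model has been reduced to a single-oscillator problem and studied perturbatively [6,7], and the simulations of León and Pazó [8] indicate that entrainment disappears in large systems. Rigorous mean-field limits such as [9] concern bounded time intervals. We know of no proof that the cluster is present or absent in any of these systems.

In this paper we prove that it is absent for asymmetric couplings, even in a retrieval state and however weak the frustration. The local field of such a system is Gaussian, but this alone is not enough. The field could freeze, for example into an almost periodic function with random coefficients, and a frozen field can lock oscillators. Most of our work consists in excluding every form of freezing.

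We consider the system of Ref. [4],
$$
\dot\phi_i=\omega_i+\operatorname{Im}(\bar s_ih_i),\qquad s_i=e^{i\phi_i},\qquad h_i=e^{i\beta_0}\sum_jJ_{ij}s_j, \tag{1}
$$
with two choices of $J$. The first is the asymmetrically diluted Hebb rule
$$
J_{ij}=\frac{c_{ij}}{cN}\sum_{\mu=1}^p\xi_i^\mu\bar\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0. \tag{2}
$$
The $\xi_i^\mu$ are independent and uniform on the unit circle, and the $c_{ij}$ are independent Bernoulli variables of mean $c$. Phases are measured from the first pattern, so that $\xi_i^1=1$. We take the limit of strong dilution [10],
$$
(\log N)^2\le cN\le N^{o(1)},\qquad p/(cN)\to\sigma^2 .
$$
Thus $\sigma^2$ is the loading $\alpha/c$ of Ref. [4]. The second choice is the fully connected glass oscillator,
$$
J_{ij}=N^{-1}+\sigma N^{-1/2}Z_{ij}, \tag{3}
$$
with independent standard complex Gaussian $Z_{ij}$.

The initial phases are independent with an arbitrary common law, and the $\omega_i$ are independent with density $g$. These two families and $J$ are mutually independent. We suppose that
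$$
g(\omega)\le\frac{g_0}{1+\omega^2}\ \ (\omega\in\mathbb R),\qquad g(\omega)\ge\frac1{g_0\omega^2}\ \ (\Delta/2\le\omega\le2\Delta). \tag{4}
$$
A Lorentzian satisfies (4) for all large $\Delta$, and so does a Gaussian with an arbitrarily small Lorentzian admixture. Truncating either at $2\Delta$ is also allowed. The resultant frequency over a time $T$ is $\bar\omega_i(T)=[\phi_i(T)-\phi_i(0)]/T$.

**Theorem 1.** *For all $\sigma,g_0>0$ there is $\Delta_0$ such that, if (4) holds for some $\Delta\ge\Delta_0$, then for both models, every $\beta_0$ and every initial law,*
$$
\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\sup_{\Omega}\frac1N\#\{i:|\bar\omega_i(T)-\Omega|\le\varepsilon\}=0. \tag{5}
$$

Let $m(t)$ be the limit of the overlap $N^{-1}\sum_is_i(t)$. The cluster is lost even when the memory is not.

**Theorem 2.** *Let $g$ be the centered Lorentzian of half-width $\gamma<\frac12\cos\beta_0$, let $\phi_i(0)=0$, and put $m_0=(1-2\gamma/\cos\beta_0)^{1/2}$. For small $\sigma>0$, the overlap never vanishes and $\limsup_{t\to\infty}\big||m(t)|-m_0\big|\le C\sigma$.*

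*Let $m_*=\liminf_{t\to\infty}|m(t)|$, and let $\Omega_T$ be the mean angular velocity of $m$ on $[0,T]$. For every $a>(1-m_*^2)/m_*^2$ and all small $\varepsilon$,*
$$
\liminf_{T\to\infty}\ \liminf_{N\to\infty}\ \mathbb E\,\frac1N\#\{i:|\bar\omega_i(T)-\Omega_T|<\varepsilon\}\ge\varepsilon^a. \tag{6}
$$

Let us first pass to the single-oscillator problem, which is of the kind derived formally in Refs. [6,7]. We write $|\cdot|_q$ for the $L^q$ norm of a random variable.

**Lemma 1.** *On bounded time intervals, the empirical law of the paths $\phi_i$ converges in probability to the law of a process $\phi$. The variable $s=e^{i\phi}$ solves*
$$
\dot s=i\omega s+\tfrac12(h-\bar hs^2), \tag{7}
$$
*where $h$ is Gaussian and independent of $(\omega,\phi(0))$. Its fluctuation is circularly symmetric, and its mean and covariance are*
$$
\mathbb Eh(t)=e^{i\beta_0}m(t),\quad m(t)=\mathbb Es(t),\qquad K_0(t,t')=\sigma^2\,\mathbb E\,s(t)\bar s(t'). \tag{8}
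$$

*Proof.* Replace $s_j(t)$ in $h_i$ by $s_j(\tau\lfloor t/\tau\rfloor)$, and call the resulting system $\phi^\tau$. We show by induction along the grid that it converges to the corresponding modification of (7) and (8).

For (3), orthonormalize the successive state vectors. Each new unit vector is determined by the earlier products, so $Z$ maps it to a fresh standard Gaussian vector, as in Ref. [11]. The random parts of the fields are combinations of these vectors with bounded coefficients. The law of large numbers, applied uniformly in the coefficients, gives the induction step.

For (2), the incoming neighborhoods of two sites are disjoint trees to any fixed depth, except with probability $N^{-1+o(1)}$. On a tree, the inputs to site $i$ are independent given $\xi_i$ and have the form
$$
(cN)^{-1}(1+Y_j)s_j,\qquad Y_j=\sum_{\mu\ge2}\xi_i^\mu\bar\xi_j^\mu .
$$
Multiplying one pattern by a constant phase throughout the subtree of $j$ leaves $s_j$ unchanged. Hence $Y_js_j$ is circularly symmetric, with covariance $(p-1)\mathbb Es_j(t)\bar s_j(t')$ and fourth moment at most $2p^2$. Lyapunov's central limit theorem gives the induction step.

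The fourth moment of a field on the actual graph is at most $N^{o(1)}$, so exceptional neighborhoods do not affect second moments. In both models, therefore,
$$
\limsup_N\mathbb E|h_i^\tau|^21_{\{|h_i^\tau|>R\}}\le Ce^{-R^2/C}.
$$

Next, $\|J\|\le C$ with probability tending to one. This is standard for (3). For (2), we use the following result [12]. A matrix of size at most $N$ with independent centered entries bounded by $a_*$, and with row and column variance sums at most $a_1^2$, has norm at most $C(a_1+a_*\sqrt{\log N})$ with probability tending to one. Thus the pattern matrix has norm $O(\sqrt N)$, which bounds $\mathbb E[J\mid\xi]$. For $J-\mathbb E[J\mid\xi]$ the same norm bound gives $a_1^2\le Cp/(cN)$, and Hoeffding's inequality gives $a_*\le C\sqrt{p\log N}/(cN)$. This bounds the remainder.

Finally,
$$
|\dot\phi_i-\dot\phi_i^\tau|\le|h_i-h_i^\tau|+R|\phi_i-\phi_i^\tau|+2|h_i^\tau|1_{\{|h_i^\tau|>R\}}.
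$$
By (4) and Gronwall's inequality, the root mean square distance between the paths on $[0,T]$ is asymptotically at most $C_Te^{RT}(\sqrt\tau+e^{-R^2/C})$. Let $\tau\to0$ and then $R\to\infty$. The grid laws converge, and their means and covariances converge uniformly. Since the solution of (7) depends continuously on $h\in L^2[0,T]$, the limit satisfies (7) and (8). ∎

Equations (4) and (7) give $|s(t)-s(t')|_2^2\le C|t-t'|$. By the theorems of Dudley and Borell [13], every centered Gaussian process with covariance $K\le K_0$ is therefore continuous, and its suprema over unit intervals have uniform Gaussian tails. Inequalities between kernels are meant in the sense of quadratic forms.

As in Ref. [14], we also use (7) at a complex frequency $\lambda=\omega+i\eta$, $0<\eta\le1$. The quantity $d=1-|s|^2$ obeys
$$
\dot d=2\eta(1-d)-\operatorname{Re}(\bar hs)\,d. \tag{9}
$$
Thus $s$ stays in the closed unit disk and is analytic in $\lambda$. Moreover,
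$$
|s(t)|\le e^{-\eta t}+\int_0^te^{-\eta(t-\tau)}|h(\tau)|\,d\tau,\qquad
\left|\frac{\partial s(t)}{\partial s(\tau)}\right|\le\frac C\eta\,e^{-\eta(t-\tau)+2\int_\tau^{\tau+1}|h|}. \tag{10}
$$
The first bound is Duhamel's formula. For the second, the derivative equals $\exp\int_\tau^t(i\lambda-\bar hs)$. By (9), $\exp[-\int_{\tau+1}^t\operatorname{Re}(\bar hs)]\le1/d(\tau+1)$ and $d(\tau+1)\ge2\eta\exp(-2-\int_\tau^{\tau+1}|h|)$.

The central step is that the system keeps visiting new states at a positive rate.

**Proposition.** *Under the hypotheses of Theorem 1, there are $\rho,M>0$ and times $M\le T_1<T_2<\cdots$, with $13M\le T_{j+1}-T_j\le25M$, such that*
$$
\sup_{|\tau|\le M}|s(T_i+\tau)-s(T_j+\tau)|_2\ge\rho\qquad(i\ne j). \tag{11}
$$

We prove this by following a small component of the field as it passes repeatedly through oscillators with frequencies near $\Delta$. The idea of studying such an instability within mean-field theory goes back to Ref. [15].

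Until the Proposition is proved, we measure frequencies and fields in units of $\Delta$, and time in units of $\delta=1/\Delta$. Then
$$
\mathbb Eh=\delta e^{i\beta_0}m,\qquad K_0(t,t')=\sigma^2\delta^2\,\mathbb Es(t)\bar s(t'),\qquad g(\omega)\le C\delta/\omega^2,
$$
and $g\ge\delta/C$ on $[\frac12,2]$. Constants depend only on $g_0$ and $\sigma$, and $\delta$ is small.

A *source* is a centered circular Gaussian process $k$ with covariance $K\le K_0$, extended by zero to $t<0$. We can write $h=b+k$, with $b$ Gaussian and independent of $k$. Define
$$
\Phi(K)=\sigma^2\delta^2\,\mathbb E\operatorname{Cov}\big(s\mid b,\omega,\phi(0)\big),\qquad K_{n+1}=\Phi(K_n).
$$
Conditioning on less information increases the mean conditional covariance. Hence $\Phi$ is monotone and $K_n$ decreases. Comparing $s$ with the solution driven by $b$ alone gives
$$
K_{n+1}(t,t)^{1/2}\le C_T\int_0^tK_n(\tau,\tau)^{1/2}d\tau\qquad(t\le T),
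$$
so $K_n\to0$ locally uniformly. We say that a source has *depth* $n$ if $K\le K_n$.

We fix
$$
L=\delta^{-10},\quad M=\delta^{-120},\quad\epsilon_0=e^{-\delta^{-50}},\quad B_j=[0.9-j/500,\ 1.1+j/500],
$$
$$
e(t)=\exp\sqrt{|t|/L},\qquad w_t(\tau)=(1-|\tau-t|/L)_+ .
$$
Note that $e(t+t')\le e(t)e(t')$. Let $\|f\|^2=\int|f(t)|_2^2\,dt$ and $\|f\|_t=\|w_tf\|$, and let $D=-i\,d/dt$.

Given a center $t_0$, write $w=w_{t_0}$ and call $\epsilon=\|k\|_{t_0}$ the *amplitude* of $k$. We call $k$ *$\Lambda$-tempered* if
$$
\|k\|_t+|k(t)|_2\le\Lambda\epsilon\,e(t-t_0)\quad\text{for all }t. \tag{12}
$$
We call it *admissible in* a band $B$ if (12) holds and
$$
\Lambda=\delta^{-0.72},\qquad\|1_B(D)wk\|\ge\delta^{0.01}\epsilon,\qquad\|1_{[-1/4,1/4]}(D)wk\|\le\delta^{0.65}\epsilon. \tag{13}
$$
It is *strictly admissible* if this holds with the exponents $-0.71$, $0.005$ and $0.68$. It is *pure in* $B$ if it is $C_*$-tempered and $\|1_{\mathbb R\setminus B}(D)wk\|\le C_*\delta^{0.7}\epsilon$, where $C_*$ is the absolute constant produced by Lemma 2. For the bands we use, pure sources are strictly admissible. All these properties depend only on the covariance and are unchanged by a constant factor.

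In Lemmas 2–4 we assume $t_0\ge10M$ and $\epsilon_0/2\le\epsilon\le\delta^{-2}\epsilon_0$. Let $s_\theta$ solve (7) with the field $h_\theta=b+e^{i\theta}k$, so that $s=s_0$, and let $\langle\cdot\rangle$ be the average over $\theta$. Put
$$
z=\langle s_\theta\rangle,\quad u=s-z,\quad v^2=\langle|s_\theta-z|^2\rangle,\quad y=2\langle e^{-i\theta}s_\theta\rangle,\quad\tilde y=-2\langle e^{i\theta}s_\theta\rangle.
$$
Then $|y|,|\tilde y|\le2v$. For real or complex $\omega$,
$$
\begin{aligned}
(\partial_t-i\omega)z&=\tfrac12b-\tfrac12\langle\bar h_\theta s_\theta^2\rangle,\\
(\partial_t-i\omega)y&=k-\langle e^{-i\theta}\bar h_\theta s_\theta^2\rangle,\\
(\partial_t-i\omega)\tilde y&=\langle e^{i\theta}\bar h_\theta s_\theta^2\rangle.
\end{aligned} \tag{14}
$$

Let $\mathcal G$ be the event that $|b|+|k|\le\delta^{0.99}$ throughout $|t-t_0|\le M$. Its complement has probability at most $\delta^{100}$. Norms of $u,v,y,\tilde y$ are restricted to $\mathcal G$, and for real $\omega$ they include integration over a specified band. Since $\mathcal G$ and the law of $k$ are invariant under rotation of $k$, we have $\|u\|_t=\|v\|_t$.

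The variable $z$ is the conditional expectation of $s$ given $b,\omega,\phi(0)$ and the orbit $\{e^{i\theta}k\}$. Hence
$$
\Phi(K)(t,t')\ \ge\ C^{-1}\delta^3\int_B\mathbb E\big[1_{\mathcal G}\,u(t)\bar u(t')\big]d\omega
$$
as kernels. *Thus if $k$ has depth $n$, then $u$ multiplied by any factor at most $\delta^{3/2}/C$ has the covariance of a source of depth $n+1$.*

On $\mathcal G$, for real $\omega$ and $|t-t_0|\le M$, Eqs. (7) and (14) give
$$
(\partial_t-i\omega)u=\tfrac12(k-\bar ks^2)+O\big(\delta^{0.99}(|u|+v)\big),\qquad
(\partial_t-i\omega)\tilde y=\bar ks^2+O\big(\delta^{0.99}(|u|+v)\big). \tag{15}
$$
Let $U=\sup_t\|u\|_t/e(t-t_0)$. If $k$ is $\Lambda$-tempered, then
$$
\|u\|_t+|u(t)|_2\le C(U+\Lambda\epsilon)\,e(t-t_0). \tag{16}
$$
For $|t-t_0|\le M-1$ this follows by integrating (15) over a unit interval. For other $t$ the right side is large and the bound is trivial. Since neighboring tents $w_{t_0+nL}$ sum to one, (12) and (16) also control unweighted norms, and hence all terms containing $\dot w=O(1/L)$.

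**Lemma 2.** *Let $k$ be $\Lambda$-tempered and take $u$ on $B_j$, $j\le40$. If $U\ge\delta^{-0.7}\Lambda\epsilon$, then $u$ is pure in $B_{j+1}$, with amplitude at least $U$, around a center within $M/2$ of $t_0$.*

*Proof.* Let $t_1$ attain the supremum defining $U$. Since $\|u\|_t\le C\sqrt L$, we have $|t_1-t_0|\le M/2$. Temperedness around $t_1$ follows from (16) and $e(t-t_0)\le e(t-t_1)e(t_1-t_0)$. Also $\|k\|_{t_1}\le\delta^{0.7}\|u\|_{t_1}$, so (15) gives
$$
\|(\partial_t-i\omega)(w_{t_1}u)\|\le C\delta^{0.7}\|u\|_{t_1}.
$$
Plancherel's theorem gives purity. ∎

The next lemma shows that the response outweighs the coupling factor $\delta^{3/2}$.

**Lemma 3.** *Let $k$ be admissible in $B_j$, $j\le39$, and take $u$ on $B_{j+1}$. Then $U\ge\delta^{-1.6}\epsilon$.*

*Proof.* Suppose that $U<\delta^{-1.6}\epsilon$. Call a term negligible if it contributes $O(\delta\epsilon^2)$ after multiplication by $w^2$, integration in time and expectation on $\mathcal G$.

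(i) Put $W=\bar zy$. For real $\omega$, the first Fourier coefficient of the identity $|s_\theta|^2=1$ gives $W=z\bar{\tilde y}+O(v^2)$, and the zeroth gives $|z|^2=1-v^2$. Also
$$
\langle s_\theta^2\rangle=z^2+O(v^2),\qquad\langle e^{-i\theta}s_\theta^2\rangle=zy+O(v^2),\qquad\langle e^{-2i\theta}s_\theta^2\rangle=O(v).
$$
Substitution in (14) yields
$$
zW=y+O(v^2),\qquad\bar zW=\bar{\tilde y}+O(v^2),\qquad\dot W=F_1+\bar F_2+O(|b|v^2+|k|v), \tag{17}
$$
where
$$
F_1=-\tfrac12\bar by,\qquad F_2=\bar kz-\tfrac12\bar b\tilde y .
$$
Both $F_1$ and $F_2$ are analytic in the upper half-plane of $\omega$.

(ii) We remove the oscillators whose response is large. Let $R=\delta^{-20}$, and consider the levels $A=\epsilon R^{2n}$, $1\le n\le\delta^{-40}$. They are all below $\delta^{20}$, and the ranges $[A/R,AR)$ are disjoint. Hence one of them satisfies
$$
\|wv1_{\{A/R\le v<AR\}}\|\le\delta^{18}\epsilon,\qquad\|wk1_{\{|k|\ge A/R\}}\|\le\delta^{18}\epsilon. \tag{18}
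$$
The second bound holds at every level, because (12) and Gaussian moments give $\|wk^2\|\le C\delta^{-0.72}\epsilon^2$.

Write $B_{j+1}=[a_-,a_+]$, and let
$$
\chi(\omega)=\exp\Big(-\frac1{\omega-a_-}-\frac1{a_+-\omega}\Big)
$$
inside this band and $\chi=0$ outside. Put $X=\chi W\min\{1,(2-v/A)_+\}$. Equation (7) gives $|\dot v|\le C(|b|v+|k|)$, so $|\dot X|\le C(|b|v+|k|)$. By (17),
$$
\dot X=\chi(F_1+\bar F_2)+r,\qquad|r|\le C\big[A(v+|k|)+v1_{\{v\ge A\}}+|k|1_{\{|k|\ge A\}}\big].
$$

(iii) Let $P_+$ be the projection of $L^2(d\omega)$ onto the Hardy space of the upper half-plane. Put $P_-=1-P_+$, $S=P_--P_+$ and
$$
Q=(SX,X).
$$
This is a localized version of the symplectic area of the Zakharov–Shabat problem. The corresponding structure on Weyl functions is described in Ref. [16]; we derive what we need directly.

First, $(r,SX)$ is negligible. By (18), apart from terms of weighted norm $C\delta^{18}\epsilon$, the function $r$ is bounded by $Cv1_{\{v\ge AR\}}$ and $X$ is bounded by $Cv1_{\{v<A/R\}}$. The operator $S$ is bounded on $L^4$ by M. Riesz's theorem. Hölder's inequality with exponents $4/3$ and $4$, for the measure $w^2\,dt\,d\mathbb P\,d\omega$, bounds the remaining pairing by
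$$
C(AR)^{-1/2}\|wv\|^{3/2}\,(A/R)^{1/2}\|wv\|^{1/2}\le CU^2/R.
$$

Next,
$$
S\big(\chi(F_1+\bar F_2)\big)=\chi(\bar F_2-F_1)+2P_-(\chi F_1)-2\overline{P_-(\chi F_2)}.
$$
By (17),
$$
(\bar F_2-F_1)\bar W=k\bar y+\tfrac12(\bar bz-b\bar z)|W|^2+O(v^3+|k|v^2).
$$
The middle term is purely imaginary. This cancellation removes the unknown background $b$. The error term is negligible where $v\le2A$. We may also drop the cutoff from $k\bar y$, by (18) and
$$
|k|v1_{\{v\ge A\}}\le v^2/R+v|k|1_{\{|k|\ge A/R\}}.
$$
Up to negligible terms, we obtain the area identity
$$
\tfrac12\dot Q=\operatorname{Re}\int\chi^2\bar ky\,d\omega+2\operatorname{Re}\Big(P_-(\chi F_1)-\overline{P_-(\chi F_2)},\,X\Big). \tag{19}
$$
Its left side is negligible, since integration by parts bounds it by $CU^2/L$. We show that the right side is not.

(iv) Deform the band into the two legs $\Gamma$ of the right isosceles triangle above it. For $\lambda\in\Gamma$ and $\eta=\operatorname{Im}\lambda$, we have $|\chi(\lambda)|\le e^{-1/(2\eta)}$. Cauchy's theorem gives
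$$
P_-(\chi F_l)(\omega)=-\frac1{2\pi i}\int_\Gamma\frac{\chi(\lambda)F_l(\lambda)}{\lambda-\omega}\,d\lambda .
$$
Write $C_\lambda$ for any factor of the form $C\eta^{-C}e^{C/(\eta L)}$, so that $\int_\Gamma|\chi|C_\lambda|d\lambda|\le C$. Let $G_\lambda f(t)=\int_0^\infty e^{i\lambda\tau}f(t-\tau)\,d\tau$, with $b=0$ at negative times. At frequency $\lambda$ we claim that
$$
\|wy-G_\lambda(wk)\|+\|w\tilde y\|\le C_\lambda\delta^2\epsilon,\qquad\|w\bar k\,(z-\tfrac12G_\lambda b)\|\le C_\lambda\delta^3\epsilon. \tag{20}
$$

For each fixed $q$, Eq. (10) and Gaussian moments give $|s_\theta(t)|_q\le C_\lambda\delta$ when $t\ge1/\delta$, and
$$
|s_\theta(t)-s_0(t)|_q\le C_\lambda\int_0^te^{-\eta(t-\tau)}|k(\tau)|_2\,d\tau.
$$
Now integrate (14). In the equations for $y$ and $\tilde y$, we may subtract $\bar bs_0^2$ from $\bar h_\theta s_\theta^2$. Each cubic term then consists of two factors of size $C_\lambda\delta$ and one factor $k$ or $s_\theta-s_0$. The cubic term for $z$ has size $C_\lambda\delta^3$.

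By (12), moving $w$ through a shift $\tau$ costs at most $C(\tau/L)\delta^{-0.72}\epsilon\,e(\tau)$, and $e^{-\eta\tau/4}e(\tau)\le C_\lambda$. The initial value and the times before $1/\delta$ carry the factor $e^{-\eta t_0/2}e(t_0)\le C_\lambda/M$. This proves (20).

The multiplier of $G_\lambda$ is $1/[i(\nu-\lambda)]$. The real part of its integral against $\chi^2$ over $\Gamma$ is $\pi\chi(\nu)^2$. In the resulting Gaussian expression, the restriction to $\mathcal G$ can be dropped by Hölder's inequality. By (13), the first term on the right of (19) therefore contributes
$$
\pi\|\chi(D)wk\|^2+O(\delta\epsilon^2)\ge\delta^{0.02}\epsilon^2/C. \tag{21}
$$

(v) In the second term of (19), $wF_l(\lambda)$ is paired with
$$
f(t)=w1_{\mathcal G}\int\frac{X}{\lambda-\omega}\,d\omega,
$$
or with the same expression containing $\bar X$. By step (ii),
$$
\|f\|\le C_\lambda\delta^{-1.6}\epsilon,\qquad\|\dot f\|\le C_\lambda\delta^{0.99-1.6}\epsilon .
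$$
By (20), we may replace $wF_1$ by $-\frac12\bar b\,G_\lambda(wk)$ and $wF_2$ by $\frac12w\bar k\,G_\lambda b$. Up to translation and conjugation, both are superpositions of
$$
q_\tau=\bar b\,k_\tau,\qquad k_\tau(t)=(wk)(t-\tau),
$$
with weights at most $e^{-\eta|\tau|}$. We have $\|q_\tau\|\le C\delta\epsilon$, so the shifts $|\tau|>L$ are negligible.

Let $\varphi$ be a fixed smooth, compactly supported probability density, rescaled to width $\ell=\delta^{-0.3}$. We claim that
$$
\|\varphi*q_\tau\|\le C\delta^{1.65}\epsilon\qquad(|\tau|\le L). \tag{22}
$$
The process $b$ is independent of $k$, and its second moment kernel is at most $(1+\sigma^2)\delta^2\,\mathbb Es(t)\bar s(t')$. It thus suffices to prove
$$
\|\varphi*(\bar s'k_\tau)\|\le C\delta^{0.65}\epsilon,
$$
where $(s',\omega',h')$ is an independent copy of the process of Lemma 1, continued by free rotation to negative times.

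Suppose first that $|\omega'|\ge\frac18$. In the convolution at time $t$, replace $s'(t')$ by $s'(t)e^{i\omega'(t'-t)}$. This costs $C\delta\ell\epsilon$. The density of $\omega'$ is at most $C\delta$ here, so Plancherel's theorem in $\omega'$ bounds what remains by $C(\delta/\ell)^{1/2}\epsilon=C\delta^{0.65}\epsilon$.

Suppose next that $|\omega'|<\frac18$. By (13), we may remove the frequencies $[-\frac14,\frac14]$ from $k_\tau$. Call the rest $k^{(0)}$, and put $k^{(n)}=(\partial_t-i\omega')^{-n}k^{(0)}$, so that $\|k^{(n)}\|\le8^n\epsilon$. With $V=(\partial_t-i\omega')s'$ we have $|V|\le|h'|$ and
$$
\bar s'k^{(0)}=\partial_t^3(\bar s'k^{(3)})-\sum_{n=0}^2\partial_t^n(\bar Vk^{(n+1)}).
$$
After convolution, this has norm at most $C(\ell^{-3}+\delta)\epsilon$. This proves (22).

Consequently,
$$
\Big|\int\mathbb E\,fq_\tau\,dt\Big|\le\|f\|\,\|\varphi*q_\tau\|+C\ell\,\|\dot f\|\,\|q_\tau\|\le C_\lambda\delta^{0.05}\epsilon^2.
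$$
The second term of (19) contributes $O(\delta^{0.05}\epsilon^2)$, which cannot cancel (21). This is the required contradiction. ∎

Each amplification widens the band. The term $\bar ks^2$ in (15) converts a frequency $\nu$ into $2\omega-\nu$, and we use it to narrow the band again.

**Lemma 4.** *Let $k$ be pure in $B_{41}$ and take $u$ on $B_0$. Then $u$ is strictly admissible in $B_1$, with amplitude at least $\epsilon/C$, around a center within $M/2$ of $t_0$.*

*Proof.* By Lemma 2, we may suppose that $U<C_*\delta^{-0.7}\epsilon$. We keep the center $t_0$. On the support of $w$, the function $s^2e^{-2i\omega t}$ has modulus one and derivative $O(\delta^{0.99})$. Extended by constants, it commutes with any fixed multiplier $\psi(D)$, $\psi\in C_c^\infty$, up to an operator of norm $C\delta^{0.99}$. For real $\psi$ and each $\omega$, it follows that
$$
\|\psi(D)(w\bar ks^2)\|=\|\psi(2\omega-D)wk\|+O(\delta^{0.99}\epsilon). \tag{23}
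$$

Choose $0\le\psi\le1$, supported in $B_1$ and equal to one near $B_0$. For every $\nu\in B_{41}$, the set of $\omega\in B_0$ with $2\omega-\nu\in B_0$ has length at least $0.05$. Equations (15) and (23) thus give $\|\psi(D)w\tilde y\|\ge\epsilon/C$. By rotation invariance, $\|\psi(D)wu\|\ge\frac12\|\psi(D)w\tilde y\|$. On the other hand, (15) gives $\|(1-\psi)(D)wu\|\le C\epsilon$. Hence
$$
\|u\|_{t_0}\ge\epsilon/C,\qquad\|1_{B_1}(D)wu\|\ge\|u\|_{t_0}/C,
$$
and (16) shows that $u$ is $C\delta^{-0.7}$-tempered.

Now choose $\psi$ supported in $[-\frac12,\frac12]$ and equal to one on $[-\frac14,\frac14]$. Both $\psi(\nu)$ and $\psi(2\omega-\nu)$ vanish for $\nu\in B_{41}$. Purity, (15) and (23) give $\|\psi(D)wu\|\le C\delta^{0.7}\|u\|_{t_0}$. ∎

*Proof of the Proposition.* Start from a source of depth $n$ which is admissible in $B_1$ around $t_0\ge30M$, with amplitude in $[\epsilon_0/2,2\epsilon_0]$. Apply Lemmas 3 and 2 twenty times. Each application permits a gain of $\delta^{3/2-1.6}/C$, and we scale it down to exactly $\delta^{-0.08}$. The result is pure in $B_{41}$, and its amplitude has grown by $\delta^{-1.6}$.

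Lemma 4 then costs a factor $\delta^{3/2}/C$. Scaling down once more, we obtain a source of depth at least $n+1$ and amplitude $\epsilon_0$. It is strictly admissible in $B_1$ around a center within $11M$ of $t_0$. We call this operation a cycle.

Let $\tau_n$ be the infimum of the centers $t\ge0$ of sources of depth $n$ which are admissible in $B_1$ with amplitude in $[\epsilon_0/2,2\epsilon_0]$. A small multiple of $\int_{B_0}\mathbb E[s(t)\bar s(t')\mid\omega]\,d\omega$ is the covariance of such a source of depth zero around any large center. Indeed, its variance is constant, and (7) gives $\|(\partial_t-i\omega)(ws)\|\le C\delta\|ws\|$. Starting far enough out and applying $n$ cycles shows that $\tau_n<\infty$. The sequence $\tau_n$ is nondecreasing, and it tends to infinity because $K_n\to0$ locally uniformly.

For large $n$, apply one cycle to a source centered before $\tau_n+1$. This gives a strictly admissible source $k$ whose center $t_n$ satisfies
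$$
\tau_n\le\tau_{n+1}\le t_n\le\tau_n+12M.
$$
Suppose that $M\le t<\tau_n$ and $\sup_{|\tau|\le M}|s(t+\tau)-s(t_n+\tau)|_2<\epsilon_0^2$. Since $K\le K_0$, the same bound holds for $k$. The quantities in (13), and those in (12) within distance $M/2$ of the center, then change by at most $C\sqrt L\,\epsilon_0^2$ when the center moves from $t_n$ to $t$. At larger distances, (12) is automatic. Thus $k$ is admissible around $t$, contrary to the definition of $\tau_n$.

Finally, $t_n\to\infty$ and $t_{n+1}\le t_n+12M$. We can therefore select a subsequence $T_j$ with gaps between $13M$ and $25M$. It satisfies (11) with $\rho=\epsilon_0^2$. ∎

We now return to the original units and determine the resultant frequencies. Write $\phi(t,\omega)$ for the phase obtained with natural frequency $\omega$ and fixed $h$ and $\phi(0)$. It is strictly increasing in $\omega$ for $t>0$. Equation (7) is satisfied by $s=\psi_1/\psi_2$ whenever $\mathcal L\psi=\omega\psi$, where $\mathcal L$ is the Dirac operator
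$$
\mathcal L\psi=\big(-2i\dot\psi_1+ih\psi_2,\ \ 2i\dot\psi_2-i\bar h\psi_1\big).
$$
With the conditions $\psi_1(0)=s(0)\psi_2(0)$ and $\psi_1(T)=\psi_2(T)$, this operator is self-adjoint on $[0,T]$. Its eigenvalues are simple, and they are the solutions of $\phi(T,\omega)\in2\pi\mathbb Z$. A locked cluster thus corresponds to a spectral gap, as in the theory of rotation numbers [17,18]. We show that the unfrozen part of the field fills every gap.

*Proof of Theorem 1.* (i) Regard $s(t)$ as a curve in the Hilbert space $L^2(\mathbb P)$. Write $h=e^{i\beta_0}m+\sigma I(s(t))$, where $I$ is a linear isometry into a space of circular Gaussian variables independent of $(\omega,\phi(0))$. The positive operator $T^{-1}\int_0^Ts(t)\otimes\bar s(t)\,dt$ has trace one. Let $\Pi$ project onto its eigenvalues larger than a small number $\vartheta$, so that $\Pi$ has rank at most $1/\vartheta$.

Put $k=\sigma I((1-\Pi)s)$ and $b=h-k$. These processes are independent, and the covariance $K$ of $k$ satisfies
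$$
T^{-2}\int_0^T\!\!\int_0^T|K(t,t')|^2\,dt\,dt'\le\sigma^4\vartheta. \tag{24}
$$
The curves $\Pi s(T_j+\cdot)$ on $[-M,M]$ are bounded and equicontinuous in a space of dimension at most $1/\vartheta$. By (11) and compactness, the number of $j$ with
$$
\sup_{|\tau|\le M}|(1-\Pi)s(T_j+\tau)|_2\le\rho/4
$$
is bounded independently of $T$. By uniform continuity, there is therefore $\kappa>0$, independent of $\vartheta$, such that
$$
F=\{t\le T:K(t,t)\ge\kappa^2\}
$$
has measure at least $\kappa T$ for all large $T$.

(ii) Fix $\omega$, let $\eta$ be small, and put $\lambda=\omega+i\eta$ and $\ell=1/\eta$. Consider the times $t$ for which $I_t=[t-\ell-1,t+1]$ lies in $[0,T]$. Let $Z(t)$ be the value at $t$ of the solution of (7) with frequency $\lambda$ which starts from $0$ at time $t-\ell$. Let $H(t)$ be the integral of $|h|^2$ over the first and last unit intervals of $I_t$. Define
$$
f(t)=\varphi\big(4|Z(t)|^2\big)\,\varphi\big(\eta^{3/4}H(t)\big),
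$$
where $0\le\varphi\le1$ is smooth, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$. We claim that
$$
\mathbb E[f(t)\mid b]\ge\kappa_\eta>0\quad\text{if }t\in F\text{ and }\sup_{I_t}|b|\le\eta^{-1/4}, \tag{25}
$$
with $\kappa_\eta$ independent of $t$, $T$ and $\vartheta$.

Write $k=\zeta k_*+k'$, where $k_*=K(\cdot,t)/K(t,t)^{1/2}$ and $\zeta$ is a standard complex Gaussian variable independent of $k'$. Then $|k_*|\le\sigma$, $k_*(t)\ge\kappa$, and $k_*$ is uniformly Hölder continuous. With probability at least $\frac12$ we have $\sup_{I_t}|k'|\le\eta^{-1/4}$. Fix such a $k'$. For $|\zeta|\le\eta^{-1/3}+1$, we then have $|h|\le C\eta^{-1/3}$ on $I_t$, so the second factor of $f$ equals one.

Take $|\zeta|=\eta^{-1/3}$. On an interval $[t-\tau_0,t]$ of fixed length,
$$
|h-\zeta k_*(t)|\le|\zeta|k_*(t)/50 .
$$
Along the solution defining $Z(t)$, Eq. (9) gives $d\ge\eta^{4/3}/C$. It follows from (9) again that $\int\operatorname{Re}(\bar hs)\ge-C\log(1/\eta)$ over every subinterval. Hence $x=\operatorname{Re}(s\bar\zeta)/|\zeta|$ cannot stay below $-\frac12$ throughout the first half of $[t-\tau_0,t]$. Equation (7) gives $\dot x\ge|\zeta|k_*(t)/4$ whenever $|x|\le\frac12$. Therefore $x(t)\ge\frac12$.

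Thus the map $\zeta\mapsto Z(t)$ has winding number one on the circle $|\zeta|=\eta^{-1/3}$, and it vanishes somewhere inside. By (10), its Lipschitz constant is bounded in terms of $\eta$. Hence $f(t)=1$ on a disk of values of $\zeta$ whose probability is bounded below in terms of $\eta$. This proves (25).

(iii) The condition on $b$ in (25) fails with probability at most $C\eta$. By Markov's inequality, for large $T$,
$$
T^{-1}\int\mathbb E[f(t)\mid b]\,dt\ge\kappa\kappa_\eta/4
$$
except on an event of probability $C\eta$.

We next use the Gaussian covariance identity [19]. In real coordinates it reads
$$
\operatorname{Cov}\big(f_1(k),f_2(k)\big)=\int_0^1\mathbb E\Big(\nabla f_1(k),\,K\nabla f_2\big(rk+\sqrt{1-r^2}\,\tilde k\big)\Big)dr,
$$
where $\tilde k$ is an independent copy of $k$. The gradient of $f(t)$ is supported in $I_t$, and by (10) its second moment is bounded in terms of $\eta$. Equation (24) therefore gives
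$$
\mathbb E\operatorname{Var}\Big(T^{-1}\int f\,dt\ \Big|\ b\Big)\le C_\eta\sqrt\vartheta .
$$
Since $f$ does not depend on $\vartheta$, we may let $\vartheta\to0$ and obtain
$$
\limsup_{T\to\infty}\ \mathbb P\Big(T^{-1}\int f\,dt<\kappa\kappa_\eta/8\Big)\le C\eta. \tag{26}
$$
Outside this event there are at least $\kappa'_\eta T$ times $t$ with $f(t)>0$ and disjoint intervals $I_t$, for some $\kappa'_\eta>0$.

(iv) Each such time yields an approximate eigenfunction. Solve $\mathcal L\psi=\lambda\psi$ on $[t-\ell,t]$ with $\psi(t-\ell)=(0,1)$. The quantity $\mathcal J=|\psi_2|^2-|\psi_1|^2$ obeys $\dot{\mathcal J}=\eta|\psi|^2\ge\eta\mathcal J$. Hence $\mathcal J(t)\ge e$ and $\eta\int|\psi|^2=\mathcal J(t)-1$. Since $|Z(t)|\le\frac12$, we have $|\psi(t)|^2\le\frac53\mathcal J(t)$. At both ends, therefore, $|\psi|^2\le3\eta\int|\psi|^2$.

Extend $\psi$ linearly to zero over the two remaining unit intervals of $I_t$. Because $H(t)\le\eta^{-3/4}$,
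$$
\int|(\mathcal L-\omega)\psi|^2\le C\eta^{1/4}\int|\psi|^2 .
$$
These functions have disjoint supports. By the spectral theorem, $\mathcal L$ has at least $\kappa'_\eta T$ eigenvalues within $C\eta^{1/8}$ of $\omega$. Since $\eta$ is arbitrarily small, (26) implies that, for every $\omega$ and every $\varepsilon'>0$,
$$
\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \mathbb P\big(\phi(T,\omega+\varepsilon')-\phi(T,\omega-\varepsilon')\le2\varepsilon T\big)=0. \tag{27}
$$

Divide a large interval $[-R,R]$ into cells of length $2\varepsilon'$, and apply (27) to each cell. Outside the exceptional events, the interval
$$
\{\omega:|\phi(T,\omega)-\phi(0)-\Omega T|\le\varepsilon T\}
$$
contains no whole cell, whatever $\Omega$ is. Its $g$-measure is then at most $4g_0\varepsilon'+2g_0/R$. Let $\varepsilon'\to0$ and $R\to\infty$. Lemma 1 transfers the bound to the empirical distribution, uniformly in $\Omega$ after doubling $\varepsilon$. This proves (5). ∎

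It remains to describe what takes the place of the cluster.

*Proof of Theorem 2.* By Poisson's formula, $m(t)$ is the mean of the solution of (7) at frequency $i\gamma$. In particular, $\dot m$ is bounded. Let $z_0$ be the solution at that frequency with field $e^{i\beta_0}m$ and $z_0(0)=1$. Equation (10) gives $|m-z_0|\le C\sigma$ for all times. Hence
$$
\frac d{dt}|z_0|=-\gamma|z_0|+\tfrac12\cos\beta_0\,|z_0|(1-|z_0|^2)+O(\sigma).
$$
The unperturbed equation has the hyperbolic attracting point $m_0$, which proves the first assertion.

Fix $0<m_1<m_*$ and $0<\theta<1$. By (8), we can write
$$
h=(e^{i\beta_0}+\sigma\zeta)\,m+\sigma k,
$$
where $\zeta$ is a standard complex Gaussian variable and $k$ is independent of it, with variance $1-|m|^2$. Condition on $|\omega|\le1$ and $x\le|\zeta|\le x+1$, with $x$ large. This event has probability at least $e^{-x^2}/C$.

Call a late unit interval good if $\sup|k|\le\theta m_1x$ on it. On a good interval, the angle $\phi-\arg[(e^{i\beta_0}+\sigma\zeta)m]$ cannot cross $\pi/2$ upward or $-\pi/2$ downward, modulo $2\pi$. It therefore changes by at most $2\pi$ during any run of good intervals. On a bad interval it changes by at most $C(x+\sup|k|)$.

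By Borell's inequality, an interval is bad with probability at most $C\exp[-\theta^3m_1^2x^2/(1-m_1^2)]$. For large $T$, the conditional mean of $|\bar\omega(T)-\Omega_T|$ is consequently at most
$$
\exp\big[-\theta^4m_1^2x^2/(1-m_1^2)\big].
$$
Choose $x$ so that this equals $\varepsilon/2$. Markov's inequality gives $\mathbb P(|\bar\omega(T)-\Omega_T|<\varepsilon)\ge e^{-x^2}/(2C)$. Taking $\theta$ close to $1$ and $m_1$ close to $m_*$, and applying Lemma 1, proves (6). ∎

For $\sigma=0$, model (3) is that of Sakaguchi and Kuramoto, and in the setting of Theorem 2 it has a locked cluster of positive size [1]. The overlap is thus continuous at $\sigma=0$, whereas the size of the cluster jumps to zero. When $m_*^2>\frac12$, we may take $a<1$ in (6), so the frequency histogram has a peak of unbounded height. For good retrieval $a$ is close to zero, and such a peak would be hard to tell from a δ-function in a simulation.

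Theorem 1 also covers the fully asymmetric model of Refs. [6–8] with frequencies satisfying (4). There the $J_{ij}$ are independent real centered Gaussian variables of variance $\sigma^2/N$, and the initial phases are uniform. Apply the proof of Lemma 1 to the vectors $(\cos\phi_i)$ and $(\sin\phi_i)$. Rotation invariance makes the field circular, and we obtain (7) and (8) with $m=0$. This proves, for such frequencies, the absence of entrainment observed in Ref. [8] with Gaussian ones.

In conclusion, arbitrarily weak asymmetric frustration removes the synchronous cluster, while the memory survives. The δ-function of Ref. [4] is therefore absent from the asymmetric glass oscillator with Lorentzian frequencies. Our theorems take $N\to\infty$ before $T\to\infty$, and the Proposition uses the lower bound in (4), so purely Gaussian frequencies are not covered. Nor are symmetric dilution and Hebbian couplings at fixed $c>0$. In those systems the Onsager reaction term adds a memory term to (7), our use of analyticity and monotonicity in $\omega$ no longer applies, and the question remains open.

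---

[1] H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. **76**, 576 (1986).

[2] T. Aonishi, K. Kurata, and M. Okada, Phys. Rev. Lett. **82**, 2800 (1999).

[3] M. Yoshioka and M. Shiino, Phys. Rev. E **61**, 4732 (2000).

[4] T. Aonishi and M. Okada, *Acceleration effect caused by the Onsager reaction term in a frustrated coupled oscillator system*, arXiv preprint (1999).

[5] H. Daido, Phys. Rev. Lett. **68**, 1073 (1992).

[6] J. C. Stiller and G. Radons, Phys. Rev. E **58**, 1789 (1998).

[7] A. Prüser and A. Engel, Phys. Rev. E **110**, 064214 (2024).

[8] I. León and D. Pazó, Chaos **35**, 073140 (2025).

[9] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

[10] B. Derrida, E. Gardner, and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[11] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[12] A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016).

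[13] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Chaps. 1 and 2.

[14] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[15] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[16] K. Vaninsky, arXiv:math-ph/0111017.

[17] R. Johnson and J. Moser, Commun. Math. Phys. **84**, 403 (1982).

[18] A. Alexandrov, A. Glutsyuk, and A. Gorsky, arXiv:2504.20181.

[19] C. Houdré, V. Pérez-Abreu, and D. Surgailis, J. Fourier Anal. Appl. **4**, 651 (1998).
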